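# An Exponential Lower Bound for Maximum Block Improvement from Random Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum block improvement (MBI) method of Chen, He, Li and Zhang maximizes a multilinear form over unit spheres by always updating the most profitable block. We show that it can need exponentially many random restarts on a problem that has no spurious local maximum. For each $\epsilon\in(0,1)$ and all large $n$ we construct a tensor of size $(n+2)\times(n+3)\times(n^2+n+5)$ with three properties. First, every point satisfying the second-order necessary conditions is globally optimal. Second, alternating least squares, started uniformly at random, converges to a global maximizer almost surely. Third, MBI from the same start never exceeds $\epsilon$ times the optimal value, except with probability $e^{-cn}$, where $c>0$ depends only on $\epsilon$. The exponent has the best possible order for tensors of this size. For super-symmetric tensors we prove a local result: there is an open set of cubic forms for which MBI converges, from an open set of starting points, to a saddle point with linearly independent blocks.

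**Keywords:** maximum block improvement, rank-one approximation, random restarts, saddle point.

**Mathematics Subject Classification:** 90C26, 90C30, 15A69, 65K05.

## 1 Introduction

Maximizing a trilinear form over unit spheres is equivalent to finding a best rank-one approximation of a tensor, and it is NP-hard [8]. The standard local method is alternating least squares (ALS), which optimizes the blocks in cyclic order. Chen, He, Li and Zhang [1] proposed to solve all block subproblems and accept only the best update. They proved that the cluster points of this *maximum block improvement* (MBI) method are stationary. In their experiments a few random starts usually gave a global maximizer, and for super-symmetric tensors the blocks of the limit usually coincided. The same rule was studied by Friedland et al. [7]. Li, Uschmajew and Zhang [12] later obtained convergence of the iterates and local rates. For ALS, convergence of the iterates was proved by Uschmajew [16], and Espig and Khachatryan [6] gave examples of sublinear convergence.

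For several related methods, stationarity has since been strengthened to a second-order guarantee. Lee et al. [10] and Song et al. [15] showed that cyclic block gradient methods with small steps almost surely avoid strict saddle points. Randomized coordinate methods are treated in [2, 3], and a modified backtracking line search in [14]. When all non-optimal stationary points are strict saddles, such a method needs only one random start, although it may be slow [5]. Greedy rules are discontinuous, and these theorems do not cover them. Li, Lu and Wang [11] showed that greedy coordinate descent escapes certain saddles of an eigenvalue problem, and noted that its global analysis was open.

In this paper we show that the guarantee of [1] cannot be strengthened in this way, even with a subexponential number of restarts. Theorem 4.1 gives third-order tensors of size $(n+2)\times(n+3)\times(n^2+n+5)$ whose non-optimal stationary points are all strict saddles. One uniformly random start suffices for ALS, while MBI needs $e^{\Omega(n)}$ such starts to exceed a prescribed fraction of the optimal value. On any tensor of this size, $e^{O(n)}$ starts suffice to come within a fixed factor of the optimum, so the bound is tight up to the constant in the exponent. These tensors are not symmetric. For super-symmetric tensors, Theorem 5.1 shows that convergence to a non-symmetric saddle can have positive probability on an open set of data. All results concern exact arithmetic and hold for every way of breaking ties.

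The construction has a local and a global part. Locally, the greedy choice between two nearly tied blocks acts as a feedback that stabilizes a saddle. This resembles stabilization by state-dependent switching [13] and sigma-delta quantization [4]. Globally, every run from a typical start must either stay at a low value or enter this small trap. Here greediness is used a second time: MBI postpones a certain update until its effect is large enough to be predictable.

Section 2 fixes the notation, and Section 3 develops the local mechanism. The lower bound is proved in Section 4, and super-symmetric tensors are treated in Section 5.

## 2 Notations and Models

Let $F$ be a trilinear form on $\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R^{n_3}$, with all $n_i\ge2$. We study
$$(T)\qquad \max\ F(x^1,x^2,x^3)\quad\text{s.t.}\quad \|x^1\|=\|x^2\|=\|x^3\|=1,$$
and denote its optimal value by $v(F)$. A feasible point is written $p=(x^1,x^2,x^3)$ or $(x,y,z)$. Vectors carry the Euclidean norm, and matrices and forms the spectral norm. A *random start* has independent blocks, each uniform on its sphere.

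Let $\lambda=F(p)$, and let $G_i$ be the gradient of $F$ in block $i$; thus $G_1=F(\cdot,y,z)$. Put
$$V_i=\|G_i\|,\qquad r_i=G_i-\lambda x^i,\qquad\text{so that}\quad V_i^2=\lambda^2+\|r_i\|^2 .$$
*Updating* block $i$ replaces $x^i$ by $G_i/V_i$ and raises the value to $V_i$. ALS updates the blocks $1,2,3$ cyclically. MBI updates a block with the largest $V_i$, equivalently with the largest residual $\|r_i\|$. We let both methods run indefinitely; stopping MBI earlier cannot increase its value. Changing the signs of blocks leaves each $V_i$ unchanged and affects later iterates only by signs.

A KKT point is a point with $r_1=r_2=r_3=0$. Every cluster point of MBI is a KKT point [1, Theorem 3.1]. At a KKT point the Hessian is the quadratic form
$$-\lambda\sum_i\|u_i\|^2+2F(u_1,u_2,z)+2F(u_1,y,u_3)+2F(x,u_2,u_3),\qquad u_i\perp x^i. \tag{1}$$
The point is a *second-order point* if (1) is negative semidefinite, and a *strict saddle* otherwise. It is *nondegenerate* if (1) is nonsingular. At a KKT point, the matrix $F(\cdot,\cdot,z)$ is the direct sum of $\lambda xy^{\rm T}$ and its restriction to $x^\perp\times y^\perp$. Setting one $u_i$ at a time equal to zero in (1), we see that every second-order point satisfies
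$$\|F(x,\cdot,\cdot)\|=\|F(\cdot,y,\cdot)\|=\|F(\cdot,\cdot,z)\|=\lambda. \tag{2}$$

Although MBI is discontinuous, limits of its runs are again runs.

**Lemma 2.1** *Let $F^{(j)}\to F$ and $p^{(j)}\to p$, where $\max_iV_i>0$ for $F$ at $p$. Fix $N$, and for each $j$ take $N$ steps of MBI for $F^{(j)}$ from $p^{(j)}$. Then a subsequence of these runs converges to an MBI run for $F$ from $p$.*

*Proof.* Pass to a subsequence with a fixed sequence of updated blocks. The normalizing factors are nondecreasing along a run, so they are bounded away from zero. Hence the iterates converge, and the inequalities defining the greedy choices pass to the limit. $\square$

## 3 Traps for the MBI Method

Let $p_*=(x_*^1,x_*^2,x_*^3)$ be a KKT point of a form $F_*$ with value $1$, and let $T_i=(x_*^i)^\perp$. For $\{i,j,k\}=\{1,2,3\}$ define $M_{ji}:T_i\to T_j$ by
$$\langle u_j,M_{ji}u_i\rangle=F_*(u_i,u_j,x_*^k),$$
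each argument being placed in its own block. To first order, an update of block $i$ acts on residuals $g\in T_1\times T_2\times T_3$ by the linear map
$$E_i:\qquad g_i\mapsto0,\qquad g_j\mapsto g_j+M_{ji}g_i\quad(j\ne i).$$
A *linear greedy run* repeatedly applies an $E_i$ for which $\|g_i\|$ is largest. A *sweep* is one of the block sequences $123$ and $213$.

**Definition 3.1** A *trap* at $p_*$ is a closed cone $\mathcal C\neq\{0\}$, together with a linear functional $P$ that is positive on $\mathcal C\setminus\{0\}$, such that:

1. the ranges of $E_3E_2E_1$ and $E_3E_1E_2$ lie in $\operatorname{span}\mathcal C$;
2. every linear greedy run from $g\in\mathcal C\setminus\{0\}$ begins with a sweep, whose result $g'$ is interior to $\mathcal C$ relative to $\operatorname{span}\mathcal C$ and satisfies $0<P(g')<P(g)$.

A trap remains a trap if we add coordinates on which all $M_{ji}$ vanish, because a sweep annihilates them.

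For $x$ near $x_*^i$, choose isometries $x^\perp\to T_i$ that depend smoothly on $x$ and equal the identity at $x_*^i$. Let $g_F(p)$ be the image of $(r_1,r_2,r_3)$ under these isometries.

**Proposition 3.2** *Suppose that $F_*$ has a trap at $p_*$, and let $U$ be a neighborhood of $p_*$. There are an open cone $\mathcal N\supset\mathcal C\setminus\{0\}$ and a number $\eta\in(0,1/2)$ with the following property. If $(F,p)$ belongs to the open set*
$$\Omega=\{(F,p):\ \|F-F_*\|<\eta,\ \|p-p_*\|<\eta,\ g_F(p)\in\mathcal N\},$$
*then every MBI run for $F$ from $p$ consists of sweeps and has $g_F\in\mathcal N$ after each sweep. The run stays in $U$ and converges $R$-linearly to a KKT point in $U$.*

*Proof.* Near $(F_*,p_*)$, an update of block $i$ moves $x^i$ by $r_i/\lambda+O(\|r_i\|^2)$ and makes $r_i$ zero. For $j\neq i$, the residual $r_j$ is the projection of $G_j$ onto $(x^j)^\perp$, and $G_j$ is linear in $x^i$. Therefore the new point $p^+$ satisfies
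$$g_F(p^+)=E_i\,g_F(p)+o(\|g_F(p)\|)\qquad\text{as }(F,p)\to(F_*,p_*). \tag{3}$$

Consider the pairs $(h,L)$ where $h\in\mathcal C$, $P(h)=1$, and $L$ is the map of a sweep that is greedy for $h$. They form a compact set, so $0<\theta_0<P(Lh)<\theta_1<1$ for suitable constants. Let
$$\mathcal N_\omega=\{g:\operatorname{dist}(g,\mathcal C)<\omega P(g)\}.$$
We claim that the following holds for some $\omega>0$ and all $(F,p)$ near $(F_*,p_*)$. If $g=g_F(p)\in\mathcal N_\omega$, then the first three MBI steps form a sweep, and its map $L$ satisfies
$$Lg\in\mathcal C,\qquad \theta_0P(g)\le P(Lg)\le\theta_1P(g). \tag{4}$$
Otherwise there are counterexamples with $\omega\to0$ and $(F,p)\to(F_*,p_*)$. We may assume that they share their first three block choices and that $g/P(g)\to h\in\mathcal C$. By (3) these choices are greedy for $h$, so they form a sweep. The vectors $Lg/P(g)$ lie in $\operatorname{span}\mathcal C$ and tend to the relative interior point $Lh$. Thus (4) eventually holds, a contradiction.

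Fix this $\omega$, put $\mathcal N=\mathcal N_\omega$, and choose $\theta\in(\theta_1,1)$. By (3) and (4), on a smaller neighborhood of $(F_*,p_*)$ the true residual $g'$ after the sweep satisfies $g'\in\mathcal N$ and $P(g')\le\theta P(g)$. The iterates move by $O(P(g))$ during the sweep. As long as the run remains in this neighborhood, its total length is therefore $O(\|g_F(p)\|)=O(\eta)$. For small $\eta$, induction shows that it never leaves the neighborhood and stays in a closed ball inside $U$. Residuals and steps decrease geometrically, which proves the rest. $\square$

## 4 The Lower Bound

**Theorem 4.1** *For every $\epsilon\in(0,1)$ there are $c>0$ and trilinear forms $F_n$ on $\mathbb R^{n+2}\times\mathbb R^{n+3}\times\mathbb R^{n^2+n+5}$, with coefficients in a finite set independent of $n$, such that for all large $n$:*

1. *every second-order point of $(T)$ is a global maximizer;*
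2. *ALS from a random start converges to a global maximizer almost surely;*
3. *with probability at least $1-e^{-cn}$, all values of MBI from a random start are at most $\epsilon\,v(F_n)$. In that event all its cluster points are strict saddles.*

### 4.1 The construction

Let $K=2/\epsilon>2$. On $\mathbb R^2\times\mathbb R^2\times\mathbb R^4$, with coordinates numbered from $0$, define
$$B(x,y,z)=z_0\left(x_0y_0+\tfrac12x_1y_1\right)+\tfrac25z_1(x_1y_0+x_0y_1)+\tfrac9{10}z_2(x_1y_0-x_0y_1)+Kz_3x_1y_1 .$$
The point $p_*=(e_0,e_0,e_0)$ is a KKT point with value $1$.

**Lemma 4.2** *The form $B$ has a trap at $p_*$. Its second-order points of positive value are nondegenerate global maximizers, which differ only by signs. Moreover, $v(B)\ge K$.*

*Proof.* The coordinate $z_3$ does not enter the maps $M_{ji}$, so we may omit it when constructing the trap. We have $M_{21}=1/2$, $M_{31}=(0.4,0.9)^{\rm T}$ and $M_{32}=(0.4,-0.9)^{\rm T}$. Put
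$$P=g_1+g_2,\qquad m=g_1-g_2,\qquad \mathcal C=\{g:\ g_3=0,\ |m|\le P/20\}.$$
Condition 1 of Definition 3.1 is clear. For condition 2, normalize $P=1$. The form $B$ is invariant under $x\leftrightarrow y$, $z_2\mapsto-z_2$. We may therefore assume that block 1 is chosen first, so that $0\le m\le0.05$.

Let $h=g_2+g_1/2=(3-m)/4$. The first step gives $(0,h,g_1M_{31})$. Since $h>0.73$ and $\|g_1M_{31}\|<0.53$, block 2 is next. It gives $(h/2,0,g_1M_{31}+hM_{32})$. The third block has first coordinate $0.4(g_1+h)\ge0.5>h/2$, so block 3 is next. The result is
$$g'=(0.97g_1-0.15h,\ -0.65g_1+0.97h,\ 0),$$
for which
$$P'=0.775-0.045m,\qquad m'=1.09m-0.03 .$$
Thus $0<P'<1$ and $|m'|\le0.03<P'/20$, as required.

For the other assertions, eliminate $z$ and consider $\Phi(x,y)=\|B(x,y,\cdot)\|^2$. At a KKT point of positive value, the Hessian of $\sqrt\Phi$ is the Schur complement of the negative definite $z$-block of (1). It suffices to classify the second-order points of $\Phi$.

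Write $x=(\cos\alpha,\sin\alpha)$, $y=(\cos\beta,\sin\beta)$, $u=\cos(\alpha+\beta)$ and $v=\cos(\alpha-\beta)$. Then
$$\Phi=\psi(u,v)=\tfrac1{16}(u+3v)^2+0.16(1-u^2)+0.81(1-v^2)+\tfrac{K^2}4(u-v)^2 .$$
The matrix of the quadratic part of $\psi$ has positive diagonal and determinant $0.0075K^2-0.011025>0$. So $\psi$ is strictly convex. Use $\alpha+\beta$ and $\alpha-\beta$ as coordinates. At a critical point with $|u|<1$ we have $\psi_u=0$, and the second derivative in the first coordinate is $(1-u^2)\psi_{uu}>0$. The same applies to $v$. Hence second-order points have $|u|=|v|=1$.

At such points the Hessian of $\Phi$ is $\operatorname{diag}(-u\psi_u,-v\psi_v)$. For $u=v$, which is $p_*$ up to signs, it equals $\operatorname{diag}(-0.18,\,0.12)$ and is indefinite. For $u=-v$ we have $x=\pm e_1$, $y=\pm e_1$ and $\Phi=K^2+1/4$. The Hessian there is $\operatorname{diag}(0.57-K^2,\,0.87-K^2)$, which is negative definite. $\square$

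Regard $B$ as a form on $\mathbb R^3\times\mathbb R^4\times\mathbb R^7$ by adding unused coordinates. Apply Proposition 3.2 with $U=\{p:B(p)<3/2\}$. We obtain an open set $\Omega$ from which all MBI values are at most $2$.

Let $w=(\cos\tau,-\sin\tau)$ and $\hat p=(w,w,\hat z)$, where $\hat z$ is the best response to $(w,w)$ for $B$. By symmetry and the Hessian just computed,
$$g_B(\hat p)=(\gamma,\gamma,0),\qquad \gamma=0.18\tau+O(\tau^2).$$
Fix a small $\tau>0$. Then $(B,\hat p)\in\Omega$, and both sweeps are admissible from $\hat p$. If $\tau$ is small enough, their end points $p^\pm$ also satisfy $(B,p^\pm)\in\Omega$.

Now split the variables as
$$x=(\bar x,x'),\qquad y=(\bar y,y',y_e),\qquad z=(\bar z,Z,z',z_g).$$
Here $\bar x,\bar y\in\mathbb R^2$, $\bar z\in\mathbb R^4$, $x',y',z'\in\mathbb R^n$, $Z\in\mathbb R^{n\times n}$ is viewed as a vector, and $y_e,z_g\in\mathbb R$. Define
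$$F_n=x'^{\rm T}Zy'+2y_e\langle x',z'\rangle+\langle w,\bar x\rangle\, z_g\left(4y_e+\langle w,\bar y\rangle\right)+W\,B(\bar x,\bar y,\bar z). \tag{5}$$
The constant $W\ge4$ will be large and independent of $n$. Clearly $v(F_n)\ge KW$, and the first three terms together have modulus at most $7$ on the feasible set.

For $n=1$ we write $x_b,y_b,z_b,z_e$ for the scalars $x',y',Z,z'$. Given unit vectors $a,b\in\mathbb R^n$, the substitution
$$x'=x_ba,\qquad y'=y_bb,\qquad Z=z_bab^{\rm T},\qquad z'=z_ea \tag{6}$$
identifies $F_1$ isometrically with a restriction of $F_n$. These subspaces are invariant under all block updates. Any point whose $z$-block has just been updated lies in one of them.

### 4.2 The behavior of MBI

We first show how the runs for $F_1$ enter the trap. Let $\mathcal Z$ be the compact set of feasible points with
$$\bar x=\xi w,\qquad \bar y=\beta w,\qquad \bar z=0,\qquad |\xi|,|\beta|\ge1/20 .$$

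**Lemma 4.3** *If $W$ is large, every MBI run for $F_1$ that starts within $1/W$ of $\mathcal Z$ has all values at most $2W$.*

*Proof.* Consider first a run for $B$ from a point of $\mathcal Z$, ignoring signs. Initially $V_1=V_2=0<V_3$, so $z$ becomes $\hat z$. At $\hat p$ we have $V_1=V_2>V_3$. At the present point these three numbers are multiplied by $|\beta|$, $|\xi|$ and $|\xi\beta|$, respectively. Hence block 1 or 2 is updated next, say block 1.

Compare with the run from $\hat p$ that begins with block 1. The new $x$ is the same and so is $V_2$, while $V_1$ and $V_3$ are multiplied by $|\beta|\le1$. In the run from $\hat p$, block 2 is the only admissible choice, so it is chosen here too. The two runs now coincide. After four steps in all, we are at $p^+$ or $p^-$.

Since $F_1/W\to B$ and $\Omega$ is open, Lemma 2.1 shows that for large $W$ the fourth iterate $p$ of any run in the statement satisfies $(F_1/W,p)\in\Omega$, up to signs. The values are nondecreasing, so all of them are at most $2W$. $\square$

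The next lemma is deterministic. In particular, it covers runs that linger arbitrarily long near intermediate saddles. This is what makes the exceptional probability exponentially small.

**Lemma 4.4** *Fix $W$ as in Lemma 4.3. There is $\delta>0$ such that every MBI run for $F_1$ from a point with*
$$\lambda\ge\tfrac12,\qquad \sigma:=\max\{\|\bar x\|,\|\bar y\|,\|\bar z\|,|z_g|\}\le\delta$$
*has all values at most $2W$.*

*Proof.* Constants in $O(\cdot)$ may depend on $W$. A run along which $\bar y$ stays sufficiently small has values at most $8\le2W$, so such runs may be disregarded. Write $\xi=\langle w,\bar x\rangle$, $\zeta=z_g$ and $\ell=4y_e+\langle w,\bar y\rangle$. In the coordinates $(\bar x,x_b)$, $(\bar y,y_b,y_e)$ and $(\bar z,z_b,z_e,z_g)$, the gradients are
$$\begin{aligned}
G_1&=\big(\zeta\ell w+WB(\cdot,\bar y,\bar z),\ \ y_bz_b+2y_ez_e\big),\\
G_2&=\big(\xi\zeta w+WB(\bar x,\cdot,\bar z),\ \ x_bz_b,\ \ 2x_bz_e+4\xi\zeta\big),\\
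G_3&=\big(WB(\bar x,\bar y,\cdot),\ \ x_by_b,\ \ 2x_by_e,\ \ \xi\ell\big).
\end{aligned} \tag{7}$$
Let $q$ be the point with $x_b=y_e=z_e=1$, and let $\varphi(t)=2t/\sqrt{1+3t^2}$. The function $\varphi$ is increasing, and its iterates tend to $1$ on $(0,1]$.

*Step 1: given $\nu>0$, for small $\delta$ the run either has $\sigma\le\delta$ forever or comes within $\nu$ of $q$, up to signs.*

If $\sigma\le\delta$ and $|y_e|\le1/16$, then (7) bounds each updated quantity in $\sigma$ by $2(\delta/4+O(\delta^2))\le\delta$. So $\sigma\le\delta$ holds up to and including the first time that $|y_e|>1/16$.

Consider a limit of such points as $\delta\to0$. It has $\sigma=0$, and this persists under updates. With $\sigma=0$ we have $V_1=|\lambda|$, $V_2^2=1+3z_e^2$ and $V_3^2=1+3y_e^2$. Let $t=\max\{|y_e|,|z_e|\}\ge1/16$. Block 1 can be chosen only at a KKT point, which is then $q$ up to signs. Otherwise a step replaces the smaller of $|y_e|,|z_e|$ by $\varphi(t)$. A number of steps depending only on $\nu$ therefore leads within $\nu/2$ of $q$, up to signs. Lemma 2.1 completes Step 1.

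*Step 2: leaving $q$.*

Let $\rho>0$ be small, and take $\nu\le\rho^2$ so small that the value is at least $3/2$. Put
$$s=\max\{|\xi|,|\zeta|\},\qquad u=\max\{\|\bar x-\xi w\|,\|\bar y\|,\|\bar z\|,|y_b|,|z_b|\}.$$
If $s\le\rho$ and $u\le\rho^2$, then (7) bounds each updated quantity in $u$ by $\frac23(\rho^2+O(\rho^3))\le\rho^2$. We may therefore assume that $s$ eventually exceeds $\rho$. At the first such time, $u\le\rho^2$.

From then until the next update of $y$, the block $y$ is fixed, and (7) gives $u=O(\rho^2)$ uniformly in time. We may assume that this next update occurs. Before it, an update of $x$ gives $|\xi|=\varphi(|\zeta|)+O(\rho^2)$, and an update of $z$ gives $|\zeta|=\varphi(|\xi|)+O(\rho^2)$. The coordinate that first exceeded $\rho$ had just been updated, and repeating an update changes nothing. Since $\varphi(\rho)\ge3\rho/2$, the inequality $s>\rho$ holds throughout this period.

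*Step 3: the update of $y$ is postponed until both $\xi$ and $\zeta$ are large.*

Let $\mu=\min\{|\xi|,|\zeta|\}$ at the moment when $y$ is chosen. Since $|x_bz_e|+|\xi\zeta|\le1$, we have
$$\lambda\le2|x_bz_e|+4|\xi\zeta|+O(\rho^2)\le2+2\mu+O(\rho^2).$$
Up to $O(\rho^2)$, the $w$-component of $r_1$ is $4y_e\zeta-\lambda\xi$, the $z_g$-component of $r_3$ is $4y_e\xi-\lambda\zeta$, and $|y_e|=1$. Thus
$$\max\{\|r_1\|,\|r_3\|\}\ge(2-2\mu)s-O(\rho^2).$$
On the other hand, (7) gives $\|r_2\|=\mu s+O(\rho^2)$. As block 2 is greedy and $s>\rho$, we obtain $\mu\ge2/3-O(\rho)\ge0.6$.

Since $V_2\le\sqrt{17}+O(\rho^2)$, the update produces $\bar y=\beta w+O(\rho^2)$ with $|\beta|=|\xi\zeta|/V_2>0.08$. The new point is within $O(\rho^2)$ of $\mathcal Z$. For small $\rho$ this distance is less than $1/W$, and Lemma 4.3 applies. The constants are chosen in the order $\rho,\nu,\delta$. $\square$

*Proof of Theorem 4.1, part 3.* We use concentration on the sphere. For a uniform unit vector $\omega\in\mathbb R^N$ and an orthogonal projection $\Pi$ of rank $k$,
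$$\Pr\big(\|\Pi\omega\|>\sqrt{k/N}+t\big)\le2e^{-c'Nt^2},$$
with an absolute constant $c'>0$. Fix a small $\delta'>0$. For large $n$, with probability at least $1-e^{-cn}$, each of
$$\bar x,\quad \bar y,\quad y_e,\quad \bar z,\quad z_g,\quad z',\quad Zy',\quad Z^{\rm T}x'$$
has norm at most $\delta'$. For the last three vectors, condition on $x,y$ and use $k\le n$ and $N\ge n^2$.

In this event $V_1,V_2=O(\delta')$, whereas $V_3\ge\|x'\|\|y'\|\ge1-O(\delta')$. So MBI first updates $z$. It then lies in a subspace (6), with $\lambda\ge1/2$ and $\sigma\le\delta$. By Lemma 4.4 its values never exceed $2W=\epsilon KW\le\epsilon\,v(F_n)$. The assertion about cluster points follows from part 1, which we prove next. $\square$

### 4.3 Second-order points and the behavior of ALS

*Proof of Theorem 4.1, part 1.* Let $p$ be a second-order point. The map $z\mapsto F_n(\cdot,\cdot,z)$ is injective, so (2) gives $\lambda>0$. Then $z=G_3/\lambda$, and $p$ lies in a subspace (6). It therefore suffices to treat $n=1$. In this proof, constants do not depend on $W$.

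The maps $\bar x\mapsto B(\bar x,\cdot,\cdot)$ and $\bar y\mapsto B(\cdot,\bar y,\cdot)$ are injective. By (2), $\|\bar x\|$ and $\|\bar y\|$ are $O(\lambda/W)$. Hence $\lambda\le7+c_1\lambda^2/W$ for some constant $c_1$.

Suppose that $\lambda\le W/(2c_1)$. Then $\lambda\le14$ and $\bar x,\bar y=O(1/W)$, so
$$\lambda\le\sqrt{1+3y_e^2}+O(1/W).$$
The matrix $F_1(x,\cdot,\cdot)$ has norm at least $2|x_b|=2-O(1/W)$, which forces $|y_e|=1-O(1/W)$. But then $\|F_1(\cdot,y,\cdot)\|\ge4-O(1/W)$, contradicting (2) for large $W$.

Thus $\lambda/W>1/(2c_1)$. As $W\to\infty$, second-order points of $F_1/W$ can accumulate only at second-order points of $B$ with positive value. The unused coordinates vanish there, so by Lemma 4.2 these are the nondegenerate global maximizers of $B$. By the implicit function theorem, $F_1/W$ has exactly one KKT point near each of them. These KKT points differ only by signs and have the same value. A global maximizer of $F_1$ is among them, so all are global maximizers. $\square$

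For part 2 we follow the scheme of [10, 14] and use two known facts.

* **Convergence of ALS** [16]. If $G_1\ne0$ at the start, the ALS iterates converge to a KKT point, necessarily of positive value.
* **Center-stable manifold theorem** ([9]; see also [14]). Suppose that the derivative of a smooth map at a fixed point has an eigenvalue of modulus greater than $1$. Then the points whose whole forward orbit stays in a suitable neighborhood of that fixed point form a null set. The derivative need not be invertible.

*Proof of Theorem 4.1, part 2.* Without normalization, each ALS cycle after the first acts on $(x,y)$ by the polynomial map $\Psi(x,y)=(x^+,y^+)$, where
$$z=F_n(x,y,\cdot),\qquad x^+=F_n(\cdot,y,z),\qquad y^+=F_n(x^+,\cdot,z).$$
We show that its Jacobian determinant is not identically zero. Use the coordinates $X=W\bar x$ and $Y=W\bar y$ for both input and output. As $W\to\infty$, the map converges coefficientwise to
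$$\begin{gathered}
X^+=B(\cdot,Y,B(X,Y,\cdot))+16y_e^2\langle w,X\rangle w,\qquad Y^+=B(X^+,\cdot,B(X,Y,\cdot)),\\
x'^+=(\|y'\|^2+4y_e^2)\,x',\qquad (y'^+,y_e^+)=\langle x'^+,x'\rangle\,(y',4y_e).
\end{gathered}$$
Take $X=Y=e_0$, $y_e=0$ and unit vectors $x',y'$. The limiting Jacobian there is block diagonal, with the following blocks:

* $\left(\begin{smallmatrix}1&2\\2&3\end{smallmatrix}\right)$ on $(X_0,Y_0)$, and again on the radial directions of $(x',y')$;
* a block of determinant $0.97^2-0.15\cdot0.65\ne0$ on $(X_1,Y_1)$;
* the factor $4$ on $y_e$;
* the identity on the directions orthogonal to $x'$ and $y'$.

The last block splits off exactly for every $W$, and the remaining part does not depend on $n$. Hence the Jacobian is nonsingular for all large $W$, uniformly in $n$.

The map $\Psi$ factors through the first-cycle map $(y,z)\mapsto(x^+,y^+)$, so that map is also a submersion somewhere. A polynomial map that is a submersion somewhere is one almost everywhere, and it preserves absolute continuity of distributions. Represent the random start by Gaussian vectors. It follows that after every cycle the normalized pair $(x,y)$ has an absolutely continuous distribution.

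Next consider a strict saddle with $\lambda>0$. Write its Hessian as $\lambda H$, where $H=-I+M+M^{\rm T}$ and $M$ is strictly block lower triangular. The derivative of an ALS cycle is $L=I+(I-M)^{-1}H$. There are $c_2,c_3>0$ such that, for all $u$,
$$(Lu)^{\rm T}H(Lu)-u^{\rm T}Hu=\|Lu-u\|^2\ge c_2\|Hu\|^2\ge c_3\,u^{\rm T}Hu .$$
Starting with $u^{\rm T}Hu>0$, the vectors $L^ku$ grow exponentially. So $L$ has an eigenvalue of modulus greater than $1$. The derivative of the normalized map on $(x,y)$ has the same nonzero eigenvalues, since it composes the same two maps in the opposite order.

Cover these saddles by countably many neighborhoods given by the center-stable manifold theorem. If ALS converges to one of them, some iterate belongs to one of countably many null sets. This has probability zero. The limit of ALS is therefore almost surely a second-order point, and part 1 applies. $\square$

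### 4.4 Tightness

**Proposition 4.5** *For every nonzero trilinear form and every $\gamma\in(0,1)$, the first MBI step from a random start reaches a value of at least $(1-\gamma)v(F)$ with probability at least $(\gamma/6)^{n_1+n_2}$.*

*Proof.* Let $(x^*,y^*,z^*)$ be optimal. If $\|x-x^*\|$ and $\|y-y^*\|$ are at most $\gamma/2$, then $V_3\ge F(x,y,z^*)\ge(1-\gamma)v(F)$. The unit sphere of $\mathbb R^k$ can be covered by at most $(6/\gamma)^k$ caps of radius $\gamma/2$, so each cap has probability at least $(\gamma/6)^k$. $\square$

Consequently, the expected number of random starts that MBI needs to exceed $\epsilon\,v(F_n)$ is $e^{\Theta(n)}$. Up to the constant in the exponent, running MBI to convergence is no better on these instances than stopping after one step.

## 5 Super-Symmetric Tensors

In [1], a form on the sphere is maximized by applying MBI to $(T)$ with a super-symmetric $F$. A second procedure, Algorithm KKT, is used when the blocks of the result do not agree up to signs.

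Such a KKT point, if it has positive value, is never a nondegenerate local maximizer. Indeed, if $x\ne\pm y$ and $t=\langle x,y\rangle$, then (1) vanishes at $(y-tx,\,x-ty,\,0)$. One might therefore expect the second procedure to be unnecessary for generic data and random starts. This is false.

**Theorem 5.1** *For every $n\ge3$ there are a nonempty open set of super-symmetric trilinear forms on $\mathbb R^n$ and a nonempty open set of starting points with the following property. For each such form and starting point, MBI converges $R$-linearly to a nondegenerate strict saddle of $(T)$ whose three blocks are linearly independent.*

*Proof.* We construct a trap for $n=3$; for larger $n$, add unused coordinates. Let $s>0$ be small, and take
$$x_*=(\cos\phi,\sin\phi,0),\qquad y_*=(\cos\phi,-\sin\phi,0),\qquad \langle x_*,y_*\rangle=-\tfrac12-s .$$
Let $x^\circ,y^\circ$ be the basis dual to $x_*,y_*$ in their plane, and let $\kappa=\|x^\circ\|=\|y^\circ\|$. With $J(x,y)=x_1y_1-x_2y_2$, define
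$$F_*=x_3J(y,z)+y_3J(x,z)+z_3J(x,y)+\tfrac12x_3y_3z_3+\tfrac{2s}{\kappa}\big((y^\circ)^{\otimes3}-(x^\circ)^{\otimes3}\big)(x,y,z).$$
This form is super-symmetric, and $p_*=(x_*,y_*,e_3)$ is a KKT point with value $1$.

Write $u_1=ae_3+\alpha y^\circ/\kappa$ and $u_2=be_3+\beta x^\circ/\kappa$. For $u_3\perp e_3$,
$$\begin{gathered}
F_*(u_1,u_2,e_3)=\tfrac12ab+\alpha\beta,\\
F_*(u_1,y_*,u_3)=\langle ax_*+2s\alpha y^\circ,u_3\rangle,\qquad
F_*(x_*,u_2,u_3)=\langle by_*-2s\beta x^\circ,u_3\rangle .
\end{gathered}$$
Eliminating $u_3$ from the negative of (1) gives, in the variables $(a,b,\alpha,\beta)$, the Schur complement
$$S=\begin{pmatrix}0&s&0&2s\\ s&0&-2s&0\\ 0&-2s&1&-1\\ 2s&0&-1&1\end{pmatrix}+O(s^2),$$
where the error is confined to the lower right $2\times2$ block. Eliminating the variable $\alpha-\beta$ as well leaves $2s(ab+2a\beta-2b\beta)+O(s^2)$. Its leading part is indefinite and has determinant $-8s^3$. Thus $p_*$ is a nondegenerate strict saddle.

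Write $g_1=(g_a,g_\alpha)$, $g_2=(g_b,g_\beta)$ and $P=g_a+g_b$. When $P=1$, put
$$g_a-g_b=sm,\qquad g_\alpha=2sX,\qquad g_\beta=2sY,\qquad R=X+Y+m .$$
Let $\mathcal C$ be the cone over the compact set
$$g_3=0,\qquad P=1,\qquad |m|\le\tfrac12,\qquad |R|\le4,\qquad \min\{|X|,|Y|\}\le1 .$$
Its span is $\{g_3=0\}$, so condition 1 of Definition 3.1 holds.

Suppose that block 1 is chosen first. Since $\|g_1\|^2-\|g_2\|^2=sm+O(s^2)$, we have $m\ge-O(s)$. Up to $O(s)$, the residual norms are $(0,\frac34,\frac12)$ after this step, and $(\frac38,0,\frac{\sqrt7}4)$ after the next. So the order is $123$. The sweep subtracts $S\Delta$ from $(g_a,g_b,g_\alpha,g_\beta)$, where
$$\Delta=(g_a,\ g_b+g_a/2,\ g_\alpha,\ g_\alpha+g_\beta).$$
Hence $P'=1-\frac54s+O(s^2)$. After normalizing to $P'=1$, we obtain
$$m'=m-\tfrac14+O(s),\qquad Y'=-\tfrac12+O(s),\qquad R'=R+s\left(\tfrac54R-4(2X+Y)\right)+O(s^2).$$
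If block 2 is chosen first, then $m\le O(s)$, and the same calculation gives the order $213$. In that case $m'=m+\frac14+O(s)$ and $X'=\frac12+O(s)$. The formulas for $P'$ and $R'$ remain valid with $X+2Y$ in place of $2X+Y$.

In both cases $|m'|<1/2$ and $\min\{|X'|,|Y'|\}<1$. If $|R|\le3$, then $|R'|<4$ for small $s$. If $R\ge3$, then $X+Y\ge R-\frac12$ and $X,Y\ge-1$. Both $2X+Y$ and $X+2Y$ are then at least $R-\frac32$, so
$$0<R'\le R-\tfrac94s+O(s^2)<4 .$$
The case $R\le-3$ is symmetric. Thus $\mathcal C$ is a trap.

By nondegeneracy, every form near $F_*$ has exactly one KKT point in a small neighborhood $U$ of $p_*$. That point is a nondegenerate strict saddle with linearly independent blocks. Moreover, $g_{F_*}$ is a local diffeomorphism at $p_*$. So the open set $\Omega$ of Proposition 3.2 contains a pair $(F_*,p_0)$, and a product neighborhood of this pair gives the two required open sets. $\square$

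Theorem 5.1 gives a positive probability of failure only. Whether the exponential bound of Theorem 4.1 also holds for super-symmetric tensors is not settled here.
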